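# Quantum versus thermal annealing in image restoration: a quasi-polynomial gap at strong random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare quantum and thermal annealing as methods for finding the maximum a posteriori (MAP) estimate of a black-and-white picture of $N$ pixels sent through a Gaussian channel. When the fields given by the data are sufficiently strong relative to the couplings, we prove that with high probability the energy gap exceeds $\exp(-C\ln^2N)$ at every transverse field. This holds for every picture and every dimension $d\ge2$. Ordinary quantum annealing then finds the exact MAP estimate in quasi-polynomial time. For the ferromagnetic prior, the exponent $\ln^2N$ of the gap is sharp, and single-spin thermal annealing from the usual initial states needs time $\exp(c\sqrt N)$ under every preassigned schedule. For i.i.d. Gaussian fields on the two-dimensional torus, a separation holds at every ferromagnetic coupling strength if both methods may also use a nonnegative uniform field.

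## I. INTRODUCTION

In Bayesian image restoration, the MAP estimate is the ground state of a random field Ising model. Geman and Geman [1] proposed to reach it by thermal annealing. Tanaka and Horiguchi [2], and Kadowaki and Nishimori [3], replaced the temperature by a transverse field, so that the system might tunnel out of local minima. Inoue [4] studied restoration with the transverse field left on, and showed that its overlap with the original picture cannot exceed that of the optimal thermal estimate [5]. For a correctly specified model, any gain from quantum fluctuation must therefore lie in the time needed to obtain an estimate. Ref. [4] identifies the result of sufficiently slow quantum annealing with the MAP estimate, without determining how slow it must be.

General convergence theorems give times that are at least exponential in $N$ [6]. For disordered systems, Huse and Fisher [7] argued that the residual energy of thermal annealing decays only as a power of the logarithm of time. Santoro *et al.* [8] proposed a larger power for quantum annealing, and Sarjala *et al.* [9] found Monte Carlo evidence for this in the paramagnetic phase of the random field model. Such simulations need not reflect the Schrödinger dynamics [10], although a speedup has been found numerically for random chains [11]. Avoided crossings at weak transverse field can make the gap extremely small [12]. Large separations between quantum and classical annealing have been proved for specially constructed cost functions [13]. We know of no earlier proof of a superpolynomial separation for a standard random model on a finite-dimensional lattice.

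Here we prove such a separation for the Hamiltonian of Ref. [4] at strong fields. The main step is a lower bound on the gap along the whole annealing path. It uses the two-copy exchange of van den Berg [14] and a multiscale analysis of percolation with columnar disorder, of the kind developed in Ref. [15]. We organize the scales by the cumulative merging of Ménard and Singh [16]. As a result, the cost of a rare region depends on how many weak-field pixels it contains rather than on its volume, and this gives the sharp exponent.

Sec. II defines the model and states the results. Sec. III reduces the gap to a percolation problem, which is solved in Sec. IV. Sec. V shows that the bound is sharp. Sec. VI treats arbitrary coupling in two dimensions, and Sec. VII treats thermal annealing. Sec. VIII discusses the scope of the results.

## II. BASIC IDEA AND FORMULATION

Let $d\ge2$, and let $\Lambda\subset\mathbb Z^d$ consist of $N\ge2$ pixels. The original picture $\xi\in\{\pm1\}^\Lambda$ is arbitrary. The Gaussian channel returns independent values $\tau_i$ of mean $\tau_0\xi_i$ and variance $\tau^2>0$. The MAP estimate $\sigma^*$ is the almost surely unique minimizer of

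$$V(\sigma)=-\sum_{\langle ij\rangle}K_{ij}\sigma_i\sigma_j-\sum_ih_i\sigma_i,\qquad h_i=h\tau_i,\quad h>0. \tag{1}$$

The nearest-neighbor couplings are fixed numbers, and we choose the unit of energy so that $|K_{ij}|\le1$. Conventional restoration is the ferromagnetic case $K_{ij}\equiv1$. Couplings of both signs allow for the parity check term of Refs. [4,5], sent through a binary symmetric channel.

Adding the transverse field gives

$$\hat{\mathcal H}(\Gamma)=V(\hat\sigma^z)-\Gamma\sum_i\hat\sigma_i^x .\tag{2}$$

Let $E_0$ be its lowest eigenvalue and $\Delta(\Gamma)$ the gap to the next one. *Quantum annealing* for a time $t_a$ is the Schrödinger evolution under

$$sV(\hat\sigma^z)-(1-s)\sum_i\hat\sigma_i^x,\qquad s=t/t_a\in[0,1].\tag{3}$$

It starts from the uniform superposition and ends with a measurement of all $\hat\sigma^z_i$.

In *thermal annealing*, each spin flips at rate $g(\beta(t)\,\delta V)$. Here $g(x)=1/(1+e^x)$ or $g(x)=\min(1,e^{-x})$, and $\delta V$ is the resulting change of $V-\lambda(t)\sum_i\sigma_i$. A *schedule* is any pair of measurable functions $\beta(t),\lambda(t)\ge0$. It may depend on the data, but not on the trajectory. Ordinary simulated annealing has $\lambda\equiv0$. The initial state may be uniformly random, the thresholded picture $\operatorname{sgn}\tau_i$, or all $+1$.

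We ask two questions.

- How small does $\Delta(\Gamma)$ become as $\Gamma$ is lowered to zero?
- Can any thermal schedule match the resulting quantum annealing time?

Below, $c$ and $C$ are positive constants depending only on $d,h,\tau_0,\tau$. We put $\Gamma_1=2^{17}d$. In Sec. IV we fix constants $U$ and $p_0>0$ depending only on $d$. A pixel is *soft* if $|h_i|\le U+2d$, and *stiff* otherwise. The strong-field condition is

$$\Pr(i\text{ is soft})\le p_0.\tag{S}$$

This probability does not depend on the picture. Condition (S) holds for any channel once $h$ is large enough. It also holds for any fixed prior with the Bayes-optimal field $\tau_0\tau_i/\tau^2$, once the signal-to-noise ratio is large enough.

**Theorem 1.** *Assume (S). For every picture and all couplings $|K_{ij}|\le1$, the following bounds hold together with probability at least $1-C/N$:*

$$\Delta(\Gamma)\ge(\Gamma/U)^{123\lceil\log_2N\rceil}\ \ (0<\Gamma\le\Gamma_1),\qquad \Delta(\Gamma)\ge\Gamma\ \ (\Gamma\ge\Gamma_1),\tag{4}$$

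$$\inf_{\Gamma\ge0}\Delta(\Gamma)\ge\exp(-C\ln^2N).\tag{5}$$

**Theorem 2.** *Under the assumptions of Theorem 1, statements (a) and (b) hold with probability at least $1-C/N$ over the noise.*

*(a) Quantum annealing for any time $t_a\ge\exp(C\ln^2N)$ returns $\sigma^*$ with probability at least $1-1/N$.*

*(b) For each fixed $\Gamma>0$, stopping at $s=1/(1+\Gamma)$ prepares the ground state of $\hat{\mathcal H}(\Gamma)$ with fidelity at least $1-1/N$ in time polynomial in $N$.*

*(c) Let $t_a\ge C$ and $L_0=\lfloor\exp(c\sqrt{\ln t_a})\rfloor$, and let $\Lambda$ be a cube of side at least $L_0$. Cut it into rectangular blocks with sides between $L_0$ and $2L_0$, and anneal each block separately for time $t_a$. Averaged over noise and measurement, the fraction of pixels differing from $\sigma^*$ is at most $C\exp(-c\sqrt{\ln t_a})$.*

The state in (b) is the one whose local magnetizations define the zero-temperature quantum estimate of Ref. [4]. The remaining results do not assume (S).

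**Theorem 3.** *Let $\Lambda$ be a cube and $K_{ij}\equiv1$. With probability tending to one as $N\to\infty$, uniformly in the picture, $\inf_{\Gamma\ge0}\Delta(\Gamma)\le\exp(-c\ln^2N)$.*

**Theorem 4.** *Let $\Lambda$ be the $L\times L$ torus, let $K_{ij}\equiv1$, and let the $h_i$ be i.i.d. Gaussian with any fixed mean and positive variance. Start from the state all $+1$ and evolve under $\hat{\mathcal H}(N^{-4})-\lambda\sum_i\hat\sigma_i^z$, lowering $\lambda$ linearly from $N$ to $0$ in time $\exp(C\ln^3N)$. The final measurement returns $\sigma^*$ with probability tending to one.*

**Theorem 5.** *Let $\Lambda$ be a cube or torus of side at least $4$, let $K_{ij}\equiv1$, and let the picture be arbitrary.*

*(a) After thermal annealing for a time $t_a\ge e$ with any schedule, the mean fraction of pixels differing from $\sigma^*$ is at least $c/\ln t_a$.*

*(b) For large $N$, the following holds with probability at least $1-e^{-c\sqrt N}$ over the noise. Under every schedule, the probability of visiting $\sigma^*$ before time $e^{c\sqrt N}$ is at most $e^{-2c\sqrt N}$.*

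Part (b) also covers up to $e^{c\sqrt N}$ independent restarts, with the best configuration seen being kept.

## III. THE GROUND STATE AS A MARKOV PROCESS

Fix the fields and $\Gamma>0$. By the Perron–Frobenius theorem, the normalized ground state $\psi$ is unique and positive. Write $\sigma^i$ for $\sigma$ with spin $i$ reversed. Consider the Markov process with flip rates

$$w_i(\sigma)=\Gamma\frac{\psi(\sigma^i)}{\psi(\sigma)},\qquad\text{so that}\qquad\sum_iw_i(\sigma)=V(\sigma)-E_0.\tag{6}$$

The second identity is the eigenvalue equation. The generator is $-\psi^{-1}(\hat{\mathcal H}-E_0)\psi$, and the process is reversible with respect to $\psi^2$. For real $f$,

$$\langle f\psi|\hat{\mathcal H}-E_0|f\psi\rangle=\Gamma\sum_{\{\sigma,\sigma'\}}\psi(\sigma)\psi(\sigma')\,[f(\sigma)-f(\sigma')]^2,\tag{7}$$

where the sum runs over unordered pairs differing at one pixel.

The rates depend on all the spins, but they obey local bounds. Put $s_i=\operatorname{sgn}h_i$, $u_i=|h_i|-2d$, and

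$$a_i=\sqrt{u_i^2+\Gamma^2}+u_i,\qquad b_i=\sqrt{u_i^2+\Gamma^2}-u_i=\Gamma^2/a_i .$$

**Lemma 1.** *If $\sigma_i=s_i$, then $w_i(\sigma)\le b_i$. If $\sigma_i=-s_i$, then $w_i(\sigma)\ge a_i$.*

*Proof.* Choose $\sigma$ maximizing $w_i(\sigma)$ subject to $\sigma_i=s_i$, and call the maximum $x$. For $j\ne i$ we have $w_j(\sigma^i)/w_j(\sigma)=w_i(\sigma^j)/w_i(\sigma)\le1$. Also $w_i(\sigma^i)=\Gamma^2/x$. Equation (6) therefore gives

$$2u_i\le V(\sigma^i)-V(\sigma)\le\Gamma^2/x-x,$$

that is, $x\le b_i$. The second claim follows from $w_i(\sigma)w_i(\sigma^i)=\Gamma^2$. ∎

Take two independent stationary copies $\sigma(t),\sigma'(t)$ of the process. Divide time into intervals $I_n=[n\delta,(n+1)\delta)$. Call $(i,n)$ *discordant* if $\sigma_i\ne\sigma_i'$ at some time in $I_n$. In this section and the next, distances are in the maximum norm. A *chain* is a sequence in $\mathbb Z^d\times\mathbb Z$ whose consecutive points are at distance at most one.

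**Lemma 2.** *Let $P_M$ be the probability that a discordant chain joins layer $n=0$ to layer $n=2M-1$. Then $e^{-2M\delta\Delta(\Gamma)}\le C'P_M$, with $C'$ independent of $M$.*

*Proof.* Put $t=2M\delta$. By Eq. (6), a trajectory on $[0,t]$ with $k$ jumps has density

$$\psi(\sigma(0))\,\psi(\sigma(t))\,\Gamma^k\exp\Big(-\int_0^t[V(\sigma(t'))-E_0]\,dt'\Big)\tag{8}$$

with respect to Lebesgue measure on the jump times. Almost surely no jump occurs at a multiple of $\delta$.

Suppose there is no crossing chain. Exchange the two copies on every $\{i\}\times I_n$ that is joined to layer $0$ by a discordant chain within $[0,t]$. The copies agree on every unexchanged interval adjacent to an exchanged one. Hence the total number of jumps and the sum $V(\sigma)+V(\sigma')$ are preserved. The initial configurations are interchanged, and the final ones are unchanged. The exchange is an involution which only reassigns jump times between the copies, so by Eq. (8) it preserves their joint law.

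Let $f\psi$ be a real normalized first excited state. Then

$$\mathbb E\big[\{f(\sigma(0))-f(\sigma'(0))\}\{f(\sigma(t))-f(\sigma'(t))\}\big]=2e^{-t\Delta(\Gamma)}.$$

The exchange reverses the sign of the integrand, so only the crossing event contributes. The claim follows with $C'=2\max f^2$. ∎

By Lemma 1, we can construct each copy from three independent Poisson clocks per pixel.

- A *reset* clock of rate $a_i$ sets the spin to $s_i$.
- An *escape* clock of rate $b_i$ flips a spin equal to $s_i$ with probability $w_i/b_i$.
- A third clock, suitably thinned, supplies the remaining rate $w_i-a_i$ from $-s_i$ to $s_i$.

Call $I_n$ *quiet* at $i$ if in both copies it contains a reset ring and no escape ring at $i$. If $I_{n-1}$ and $I_n$ are both quiet at $i$, then $(i,n)$ is not discordant.

Declare the *cell* $(i,m)$ *closed* if $I_{2m}$ and $I_{2m+1}$ are both quiet at $i$, and *open* otherwise. Cells with $i\notin\Lambda$ are closed, and such $i$ count as stiff. The cells are independent. Every discordant $(i,n)$ has a non-quiet index $n'\in\{n-1,n\}$, and the map $(i,n)\mapsto(i,\lfloor n'/2\rfloor)$ takes chains to chains. Thus

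$$P_M\le\Pr(\text{an open chain joins cell layers }0\text{ and }M-1).\tag{9}$$

We will take $U=\Gamma_1/\theta_0$, with $\theta_0\le1/10$ given by Lemma 4 below. For $0<\Gamma\le\Gamma_1$, choose

$$\theta=\Gamma/U\le\theta_0,\qquad\delta=U^{-1}\ln(1/\theta).$$

At a stiff pixel, $a_i\ge2U$ and $b_i\le\Gamma^2/(2U)$. A cell there is open with probability at most $4\theta^2+2\theta^2\ln(1/\theta)\le\theta$. At every pixel, $b_i\le\Gamma+4d\le U$, and hence $a_i\delta\ge\theta^2$. A cell is therefore closed with probability at least $(\theta^3/2)^4$. We have obtained

$$\Pr(\text{a stiff cell is open})\le\theta,\qquad\Pr(\text{a soft cell is closed})\ge\theta^{14}.\tag{10}$$

Both bounds are fixed powers of $\theta$. This is why a single construction will work for all $\Gamma$ down to zero.

## IV. LOWER BOUND ON THE GAP

### A. Islands of soft pixels

Put $R_k=250\cdot40^k$ and $r_k=2R_{k+1}$. A set of $b$ pixels has *level* $k$ if $2^k\le b<2^{k+1}$.

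Start with each soft pixel as a separate group. Whenever two groups are within distance $r_k$, where $k$ is the smaller of their levels, merge them. Continue, in any fixed order, until no merger is possible. We call the final groups *islands*. They do not depend on $\Gamma$.

**Lemma 3.** *(i) Distinct islands of levels at least $k$ are more than $r_k$ apart. (ii) An island of level $k$ has diameter at most $10R_k$. (iii) If (S) holds with $p_0=[64(120r_0)^d]^{-1}$, then with probability at least $1-1/N$ every island has at most $\ell=\lceil\log_2N\rceil$ pixels.*

*Proof.* Part (i) is the stopping rule.

At each merger, join a closest pair of pixels by an edge, labeled with the smaller level $j$. This edge has length at most $r_j$. An island of $b$ pixels thereby acquires a spanning tree. The number of its edges with label at least $j$ is at most $\max(\lfloor b/2^j\rfloor-1,0)$. This follows by induction on the mergers, since such an edge joins two groups that both have at least $2^j$ pixels.

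In an island of level $k$, all labels are therefore less than $k$. Its diameter is at most $\sum_{j<k}2^{k+1-j}r_j\le10R_k$, which proves (ii).

The labels of the tree sum to at most $\sum_{j\ge1}b/2^j=b$. To specify a possible island of size $b$ containing a given pixel, choose a rooted plane tree, its labels, and the displacements along its edges. These have at most $4^b$, $4^b$ and $(3r_0)^{db}40^{db}$ possibilities, respectively. Any $b$ distinct pixels are all soft with probability at most $p_0^b$. So (iii) fails with probability at most $N\sum_{b>\ell}4^{-b}\le1/N$. ∎

### B. Decay of open chains

Fix the soft pixels. Let $\omega^{(k)}$ be the cell configuration obtained by closing all columns over islands of level at least $k$. Put

$$T_0=\lceil\theta^{-60}\rceil,\qquad T_{k+1}=T_k^2 .$$

The *$k$-box* around $z=(x,n)$ consists of the cells $(y,m)$ with $\|y-x\|\le R_k$ and $|m-n|\le T_k$. Let $G_k(z)$ be the event that a chain, open in $\omega^{(k)}$, joins $z$ to the boundary of this box. This event is increasing and depends only on the cells of the box.

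**Lemma 4.** *There is $\theta_0=\theta_0(d)\le1/10$ such that, if Eq. (10) holds with $\theta\le\theta_0$, then $\Pr(G_k(z))\le T_k^{-4}$ for all $k$ and $z$.*

*Proof.* The $R_k$ grow geometrically, whereas $T_k=T_0^{2^k}$. We can therefore choose $\theta_0$ so that for all $\theta\le\theta_0$ and $k\ge0$,

$$3(3R_{k+1})^d\le T_k,\qquad 2e^{-\sqrt{T_k}/3}\le\tfrac12T_k^{-8},\qquad(3R_0)^d\theta+\sum_{j\ge0}(3R_{j+1})^dT_j^{-4}\le\tfrac12 .\tag{11}$$

The event $G_0(z)$ requires a self-avoiding chain of $251$ open stiff cells. Its probability is at most $3^{250(d+1)}\theta^{251}$. For small $\theta_0$ this is at most $\theta^{244}\le T_0^{-4}$.

Assume the claim for all scales up to $k$. Let $z=(x,n)$, and let $W$ be the spatial ball of radius $R_{k+1}$ around $x$. By Lemma 3(i), at most one island $B$ of level $k$ meets $W$. Stop a chain realizing $G_{k+1}(z)$ when it first reaches the boundary of the box. There are two cases.

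*Exit in space.* Consider the fourteen disjoint shells

$$\{y:\ \big|\,\|y-x\|-3qR_k\big|\le R_k\},\qquad q=0,\dots,13,$$

all contained in $W$. By Lemma 3(ii), $B$ meets at most five of them. On each of the other shells, $\omega^{(k+1)}$ and $\omega^{(k)}$ coincide. Hence $G_k(z')$ occurs for some $z'$ in the $(k+1)$-box at spatial distance $3qR_k$ from $x$.

By Eq. (11), the $(k+1)$-box has at most $T_k^3$ cells. The event for each such shell thus has probability at most $T_k^{-1}$. Different shells give independent events, so exit in space has probability at most $T_k^{-9}\le\frac12T_k^{-8}$.

*Exit in time.* For $y\in W$ with $\operatorname{dist}(y,B)>R_0$, let $j(y)$ be the largest $j\le k$ such that $R_j<\operatorname{dist}(y,B)$. If there is no island $B$, put $j(y)=k$ for all $y\in W$.

We claim that $\omega^{(k+1)}=\omega^{(j(y))}$ over the part of $W$ within distance $R_{j(y)}$ of $y$. This region misses $B$, which suffices when $j(y)=k$. When $j=j(y)<k$, the region lies within distance $R_{j+1}+R_j\le r_j$ of $B$. By Lemma 3(i), it then meets no other island of level at least $j$. This proves the claim.

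Call layer $m$ a *cut* if both of the following hold:

- all cells $(y,m)$ with $\operatorname{dist}(y,B)\le R_0$ are closed;
- $G_{j(y)}((y,m))$ fails for every other $y\in W$.

By the claim, a chain over $W$ that is open in $\omega^{(k+1)}$ cannot visit a cut and then advance by $T_k$ more layers.

All the conditions defining a cut are decreasing events. The pixels outside $B$ within distance $R_0$ of it are stiff, by Lemma 3(i), and there are at most $|B|(3R_0)^d$ of them. For each $j\le k$, at most $|B|(3R_{j+1})^d$ pixels have $j(y)=j$. We apply the Harris inequality, the bound $1-p\ge e^{-2p}$ for $p\le1/2$, and Eqs. (10) and (11). Since $|B|<2^{k+1}$, this gives

$$\Pr(\text{layer }m\text{ is a cut})\ge\theta^{14|B|}e^{-|B|}\ge\theta^{30\cdot2^k}\ge T_k^{-1/2}.\tag{12}$$

If there is no $B$, the probability is at least $1/2$, so the final bound still holds.

Cuts at layers $3T_k$ apart are independent. A chain that advances by $T_k^2$ layers in a given direction requires at least $T_k/3$ specified such layers not to be cuts. Exit in time therefore has probability at most $2e^{-\sqrt{T_k}/3}\le\frac12T_k^{-8}$. Adding the two cases gives $T_k^{-8}=T_{k+1}^{-4}$. ∎

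### C. Proof of Theorem 1

Assume the event of Lemma 3(iii), and choose $k$ with $\ell<2^k\le2\ell$. Then $\omega^{(k)}$ is the full cell configuration. Let $0<\Gamma\le\Gamma_1$.

A crossing in Eq. (9) forces $G_k((y,3qT_k))$ for some $y\in\Lambda$, for every $q\ge0$ with $(3q+1)T_k\le M-1$. For each $q$ this has probability at most $NT_k^{-4}\le1/e$, and different $q$ give independent events. Hence $P_M\le\exp(1-M/(3T_k))$. Letting $M\to\infty$ in Lemma 2 gives

$$\Delta(\Gamma)\ge\frac1{6\delta T_k}\ge\theta\cdot\theta^{122\ell}\ge\theta^{123\ell}.$$

For large $\Gamma$ we use Theorem 1 of Ref. [17]. It concerns independent qubits with gaps at least $\Delta_0$, perturbed by two-qubit terms of norm at most $J$ on a graph of degree at most $D$. If $DJ\le2^{-17}\Delta_0$, the perturbed gap is at least $\Delta_0/2$. Here $\Delta_0=2\Gamma$, $D=2d$ and $J=1$. This completes Eq. (4).

Near $\Gamma=0$ we use the isolation argument of Ref. [18]. Let $V_i^\pm$ be the minimum of $V$ subject to $\sigma_i=\pm1$. Then $\Delta(0)=\min_i|V_i^--V_i^+|$. The difference $V_i^--V_i^+$ equals $2h_i$ plus a quantity independent of $h_i$. Since $h_i$ has bounded density, $\Delta(0)\ge N^{-2}$ with probability at least $1-C/N$.

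On this event, $\Delta(\Gamma)\ge\Delta(0)-2N\Gamma\ge N^{-2}/2$ for $\Gamma\le N^{-3}/4$. For larger $\Gamma$, Eq. (4) gives Eq. (5). ∎

### D. Proof of Theorem 2

We use Theorem 3 of Ref. [19] in the following form. Consider a linear path of Hamiltonians with a simple ground state and gap at least $\gamma$, whose endpoints differ by $D$ in norm. After evolution from the ground state for a time $t_a$, the component orthogonal to the final ground state has norm at most

$$t_a^{-1}\big(2D/\gamma^2+7D^2/\gamma^3\big).\tag{13}$$

The gap of the operator (3) is $s\Delta((1-s)/s)$. It is at least $1/2$ for $s\le1/(1+\Gamma_1)$. For larger $s$, the factor $s$ is bounded below by a constant. By Markov's inequality, $D\le N^2$ with probability at least $1-C/N$. Part (a) now follows from Eq. (5), and part (b) from Eq. (4).

For (c), choose $c$ small enough that (a) applies to every block. Each block then returns its own minimizer except with probability $C/L_0$.

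In both the block problem and the full problem, the minimizer equals $s_i$ at every stiff pixel. With these spins fixed, the energy splits over the nearest-neighbor components of soft pixels. The two minimizers can therefore differ only on components containing an endpoint of a removed bond. There are at most $CN/L_0$ such endpoints. The mean size of the component of each is at most $\sum_{j\ge0}(2d)^jp_0^{j+1}\le1$. The mean fraction of errors is thus at most $C/L_0$. ∎

## V. SHARPNESS OF THE BOUND

We prove Theorem 3 by locating an avoided crossing of the type discussed in Ref. [12]. Throughout this section $N$ is large.

Let $D=\{1,\dots,m\}$ be a straight segment of pixels, with $m\ge3$ odd. Let $W$ be the set of its lattice neighbors, and put $Y=D\cup W\subset\Lambda$ and $n=|Y|$. Each pixel of $W$ has exactly one neighbor in $D$, and $|W|\ge2m$. For $k\in D$, let $\tilde h_k$ be $h_k$ plus the number of neighbors of $k$ in $W$. Put $S_k=\tilde h_1+\dots+\tilde h_k$.

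With $\eta=(8d+4)^{-2}$ and $\Gamma_*=N^{-1/12}$, we require

$$h_w\in[2d+1,2d+2]\ \ (w\in W),\qquad|S_k|\le\eta\ \ (k<m),\qquad0<S_m\le\Gamma_*^3.\tag{14}$$

Revealing the fields one at a time shows that this has probability at least $c_0^nN^{-1/4}$, for a constant $c_0\in(0,1)$. Take the largest odd $m$ with $c_0^n\ge N^{-1/4}$. Then $m$ and $n$ are of order $\ln N$. The cube contains at least $cN/m$ disjoint translates of $Y$. With probability tending to one, one of them satisfies Eq. (14), and we fix it.

Let $z_\pm$ be the configuration on $Y$ that equals $\pm1$ on $D$ and $+1$ on $W$. Changing a spin of $W$ from $-1$ to $+1$ always lowers $V$ by at least $2$. When $W$ is all $+1$, the energy relative to $z_+$ is

$$\sum_{k<m}\big[1-\sigma_k\sigma_{k+1}-S_k(\sigma_k-\sigma_{k+1})\big]+S_m(1-\sigma_m).$$

So, whatever the spins outside $Y$, the configuration $z_-$ lies $2S_m$ above $z_+$. Every other configuration of $Y$ lies at least $1$ above $z_+$.

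Let $\Omega$ be the event $\sum_{k\in D}\sigma_k>0$, and let $p(\Gamma)$ be its probability in the ground state. The function $p$ is continuous, and $p(0)=1$. We next show that $p(\Gamma_*)<1/2$.

By the Trotter formula, $\psi^2$ is a limit of one-slice marginals of classical ferromagnets. By the FKG inequality, conditioning all spins outside $Y$ to be $+1$ in all slices can only increase the probability of $\Omega$. It therefore suffices to treat the $n$-spin Hamiltonian $\hat{\mathcal H}_Y$ with the outside frozen to $+1$. Let $\varphi$ be its ground state and $E$ its ground energy, measured from $V(z_+)$. Then $|E|\le n\Gamma_*$.

Let $P$ project onto $z_\pm$, and let $Q=1-P$. Then $Q(\hat{\mathcal H}_Y-E)Q\ge Q/2$, so $\|Q\varphi\|=O(n\Gamma_*)$. The inverse of this block is $(QVQ)^{-1}+O(n\Gamma_*)$. Its Schur complement in $\hat{\mathcal H}_Y-E$ is consequently the $2\times2$ matrix

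$$\mathcal M=\operatorname{diag}(-\Gamma_*^2\kappa_+,\,-\Gamma_*^2\kappa_-)-E+O(n^3\Gamma_*^3),\qquad\kappa_\pm=\sum_{i\in Y}\frac1{V(z_\pm^i)-V(z_\pm)} .\tag{15}$$

Flipping a spin of $W$ costs at most $8d+4$ in $z_+$, and exactly $4$ less in $z_-$. It thus contributes at least $4\eta$ to $\kappa_--\kappa_+$. Flipping $k\in D$ in $z_\pm$ costs $2(\nu_k\pm\tilde h_k)$, where $\nu_k\in\{1,2\}$ and $|\tilde h_k|\le2\eta$. It contributes at least $-4\eta$. Hence $\kappa_--\kappa_+\ge4\eta m$.

The matrix $\mathcal M$ is positive semidefinite and annihilates $P\varphi$. From $\mathcal M_{--}\ge0$ we obtain $\mathcal M_{++}\ge\eta\Gamma_*^2$. Since $\mathcal M_{+-}=O(n^3\Gamma_*^3)$, it follows that $\varphi(z_+)=O(n^3\Gamma_*)$. Therefore $p(\Gamma_*)\to0$, and there is $\Gamma\in(0,\Gamma_*)$ with $p(\Gamma)=1/2$.

Return to the full system at this $\Gamma$. Let $Q_k$ project onto the configurations whose restriction to $Y$ has Hamming distance at least $k$ from both $z_+$ and $z_-$. Deleting the transverse field on $Y$ changes the Hamiltonian by at most $n\Gamma$ in norm, and makes it block diagonal in the spins of $Y$. The block $z_+$ is bounded below by $E_0$, by the variational principle. Every block other than $z_\pm$ is then bounded below by $E_0+1$. Hence $Q_k(\hat{\mathcal H}-E_0)Q_k\ge Q_k/2$ for $k\ge1$.

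A flip changes the Hamming distance by at most one. The eigenvalue equation therefore gives $\|Q_k\psi\|\le2n\Gamma\|Q_{k-1}\psi\|$, and so $\|Q_k\psi\|\le(2n\Gamma)^k$.

Finally, take $f=1$ on $\Omega$ and $f=-1$ elsewhere. Then $f\psi$ is a unit vector orthogonal to $\psi$. Only configurations at distance at least $(m-1)/2$ from both $z_\pm$ contribute to Eq. (7), each through at most $m$ pairs. Thus

$$\Delta(\Gamma)\le2m\Gamma\,\|Q_{(m-1)/2}\psi\|^2\le(2n\Gamma_*)^m\le\exp(-c\ln^2N).\qquad∎$$

## VI. ARBITRARY COUPLING IN TWO DIMENSIONS

We now prove Theorem 4. The input is the exponential decay theorem of Ding and Xia and of Aizenman, Harel and Peled [20], in the form of Theorem 1.1 of the latter paper. For i.i.d. Gaussian fields on $\mathbb Z^2$, consider the classical ground states in a ball of radius $R$ with plus and minus boundary conditions. They differ at the center with probability at most $Ce^{-cR}$, uniformly in the mean of the field. We take $R$ of order $\ln N$ so that this is at most $N^{-5}$, and put $\varepsilon=N^{-2}$.

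Write $V_\lambda=V-\lambda\sum_i\sigma_i$, and consider

$$F_v(\lambda)=\min_{\sigma_v=-1}V_\lambda-\min_{\sigma_v=+1}V_\lambda .$$

For a ferromagnet, the two constrained minimizers can be chosen in increasing order. Hence $F_v$ has slope at least $2$. Let $\lambda_v$ be its zero, and call $v$ *undecided* at $\lambda$ if $|\lambda-\lambda_v|\le\varepsilon$. A configuration that differs from the ground state at a decided pixel has excess energy at least $2\varepsilon$.

Define $\lambda_v^\pm$ in the same way in the ball of radius $R$ around $v$, with boundary condition $\pm$. By monotonicity, $\lambda_v^+\le\lambda_v\le\lambda_v^-$. Consider the $O(N^3)$ grid points of $\varepsilon\mathbb Z\cap[-1,N+1]$. By the cited theorem, with probability $1-O(1/N)$ none of them lies in any interval $(\lambda_v^+,\lambda_v^-)$. On this event, a pixel undecided at $\lambda\in[0,N]$ has $\lambda_v^+$ within $3\varepsilon$ of the grid point nearest to $\lambda$.

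Adding a constant to all fields in the ball shifts $\lambda_v^+$ by minus that constant. The average of these Gaussian fields is independent of their differences. Hence $\lambda_v^+$ has density at most $CR$.

The variables $\lambda_v^+$ at mutual distances greater than $2R$ are independent. The probability that four such variables lie within $3\varepsilon$ of one grid point is at most $CN^4N^3(R\varepsilon)^4\to0$. Therefore, with probability tending to one, at most $m=CR^2$ pixels are undecided at any $\lambda\in[0,N]$. The density bound also shows that, with probability tending to one, none is undecided at $\lambda=0$. At $\lambda=N$, all are decided and equal to $+1$ with probability tending to one, since $\lambda_v\le4+|h_v|$.

Fix $\lambda\in[0,N]$ and $\Gamma=N^{-4}$. Let $\hat{\mathcal H}$, $\psi$, $E_0$ and $\Delta$ now refer to $V_\lambda$. We may assume $\|\hat{\mathcal H}-E_0\|\le N^3$ for all such $\lambda$. Let $P$ project onto the subcube in which all decided spins take their ground-state values, and let $Q=1-P$. Since $E_0\le\min V_\lambda$,

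$$Q(\hat{\mathcal H}-E_0)Q\ge\varepsilon Q,\qquad\|Q\psi\|\le N\Gamma/\varepsilon=1/N.\tag{16}$$

By Eq. (6), neighboring values of $\psi$ differ by a factor of at most $N^7$. The subcube has dimension at most $m$ and carries most of the norm. Hence $\psi\ge N^{-8(m+1)}$ on it.

Let $f\psi$ be a normalized first excited state. By Eq. (7), $f$ varies on the subcube by at most $\zeta=mN^{8(m+1)}\sqrt{\Delta/\Gamma}$. Subtract from $f$ one of its values on the subcube, and call the resulting vector $\chi$. Then $\|\chi\|\ge1$, $\|P\chi\|\le\zeta$ and $\langle\chi|\hat{\mathcal H}-E_0|\chi\rangle=\Delta$. Equation (16) and the triangle inequality give

$$\sqrt\varepsilon\,\|Q\chi\|\le\|(\hat{\mathcal H}-E_0)^{1/2}Q\chi\|\le\sqrt\Delta+N^{3/2}\zeta .$$

Since $1\le\|P\chi\|+\|Q\chi\|$, we conclude that $\Delta\ge N^{-C(m+1)}\ge\exp(-C\ln^3N)$.

By Eq. (16), the ground state is within $O(1/N)$ of the state all $+1$ at $\lambda=N$, and within $O(1/N)$ of $\sigma^*$ at $\lambda=0$. Equation (13) completes the proof. ∎

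## VII. THERMAL ANNEALING

The proof of Theorem 5 is a rigorous version of the two-level argument of Huse and Fisher [7].

Give each pixel a plus clock and a minus clock, each of rate one, whose rings carry independent uniform marks in $[0,1]$. A ring proposes its own sign, and the move is accepted if the mark is at most $g(\beta\,\delta V)$. This construction is monotone in the initial state and in $\lambda(t)$. We will force certain spins to be $+1$ where $\sigma^*=-1$. It therefore suffices to treat $\lambda\equiv0$, with the random or the thresholded initial state. Both choices of $g$ satisfy

$$\tfrac12\min(1,e^{-x})\le g(x)\le\min(1,e^{-x}).$$

Put $\varepsilon=1/(4\ln t_a)\le1/4$. Take adjacent pixels $x,y$, and call their other $4d-2$ neighbors the *wall*. Write $\tilde h_x=h_x-(2d-1)$, and likewise for $y$. These $4d$ pixels form a *trap* if

$$h_w\le-2d-1\ \text{ on the wall},\qquad0\le\tilde h_x\le\tfrac12,\qquad-\varepsilon\le\tilde h_x+\tilde h_y<0.\tag{17}$$

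There are at least $N/8^d$ disjoint locations for a trap. Each is a trap independently, with probability at least $c\varepsilon$.

In $\sigma^*$ the wall is $-1$. The pair then has energy $-\sigma_x\sigma_y-\tilde h_x\sigma_x-\tilde h_y\sigma_y$, so $\sigma_x^*=\sigma_y^*=-1$. Put $E_b=2(1-\tilde h_x)\in[1,2]$. Setting a wall spin to $-1$ always lowers the energy, and setting it to $+1$ costs at least $2$. While the wall is $-1$:

- setting $x$ to $+1$ costs at most $E_b$;
- setting $y$ to $+1$ lowers the energy if $\sigma_x=+1$;
- leaving the pair state $(+,+)$ costs at least $E_b-2\varepsilon$.

Call a ring *harmful* if it is a plus ring on the wall or a minus ring on the pair, and its mark is at most $e^{-(E_b-2\varepsilon)\beta}$. For a time interval $I$, put $\mu(I)=\int_Ie^{-E_b\beta(t')}dt'\le|I|$. Considering $\beta\le2\ln t_a$ and $\beta>2\ln t_a$ separately gives

$$e^{-(E_b-2\varepsilon)\beta}\le e\cdot e^{-E_b\beta}+1/t_a .\tag{18}$$

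So an interval $I\subset[0,t_a]$ with $\mu(I)\le3$ contains on average at most $4d(3e+1)$ harmful rings.

Fix $t\le t_a$. We construct an event that forces $\sigma_x(t)=+1$, has probability bounded below in terms of $d$ alone, and involves only the clocks and initial spins of the trap.

If $\mu([0,t])<3$, require that the wall starts at $-1$, that the pair starts at $(+,+)$, and that no harmful ring occurs up to time $t$. The initial condition has probability $2^{-4d}$ for the random start, and it is automatic for the thresholded start.

Otherwise choose $t_0<t_1<t_2<t$ so that each of the three resulting intervals has $\mu$-measure one. Each then has length at least one. Require the following.

1. No harmful ring occurs in $[t_0,t]$.
2. Every wall pixel has a minus ring with mark at most $1/2$ in $[t_0,t_1]$.
3. Pixel $x$ has a plus ring with mark at most $\frac12e^{-E_b\beta}$ in $[t_1,t_2]$. Let $t'$ be the time of the first.
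4. In $(t',t'+1]$, pixel $x$ has no minus ring, and pixel $y$ has a plus ring with mark at most $1/2$.

The required rings come from $4d$ different clocks, each with mean count at least $1/2$. The forbidden rings come from the other clocks, and their mean total count given $t'$ is at most $4d(3e+1)+1$. The event thus has probability bounded below. On it, the wall is $-1$ throughout $[t_1,t]$. The pair reaches $(+,+)$ by time $t'+1\le t$ and stays there until $t$.

The mean number of traps is at least $cN/\ln t_a$, which proves (a).

By the Chernoff bound, there are at least $cN/\ln t_a$ traps, except with probability $\exp(-cN/\ln t_a)$. Given the data, the events for disjoint traps are independent. For every schedule and every $t\le t_a$ we therefore have

$$\Pr(\sigma(t)=\sigma^*)\le\exp(-c_1N/\ln t_a).$$

The total flip rate is at most $N$. After reaching $\sigma^*$, the process stays there for a time $1/N$ with probability at least $1/e$. Integrating over $t$ gives

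$$\Pr(\sigma^*\text{ is visited by time }t_a-1)\le eNt_a\exp(-c_1N/\ln t_a).$$

Taking $\ln t_a$ to be a small constant times $\sqrt N$ proves (b). ∎

## VIII. SUMMARY AND DISCUSSION

For conventional restoration on a cube under condition (S), the minimum gap is $\exp[-\Theta(\ln^2N)]$ with high probability, whatever the original picture. Quantum annealing with a linear schedule finds the MAP estimate in time $\exp[O(\ln^2N)]$. Thermal annealing needs time $\exp[\Omega(\sqrt N)]$.

The proofs show where the difference comes from. Consider a small cluster with two states that differ in energy by $\varepsilon$ and are separated by a barrier of order one. Thermal fluctuation distinguishes them only at temperatures of order $\varepsilon$, where crossing the barrier takes a time exponential in $1/\varepsilon$. Quantum fluctuation distinguishes them at a transverse field that is a power of $\varepsilon$, and tunneling costs one power of that field per spin. The worst clusters have of order $\ln N$ spins and a polynomially small $\varepsilon$, which produces the exponent $\ln^2N$.

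The results have several limits. The constants in (S) are very conservative, and do not reach the parameters simulated in Ref. [4]. The comparison is between two annealing dynamics, and it implies no advantage over all classical algorithms: the ferromagnetic MAP estimate can be computed by a minimum cut [21]. Theorem 3 concerns the gap, and is not a lower bound on the running time of every quantum schedule.

Two questions remain open here. One is whether the error bound of Theorem 2(c) holds without cutting the picture into blocks. The other is whether, in two dimensions, the transverse field alone suffices at every coupling strength and for every picture.
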